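# Minimax rates for the conditional extreme value index under random right censoring: beyond one bandwidth and one threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the extreme value index of a heavy-tailed, right-censored response at a point $x$ of a semi-metric covariate space. The index is Lipschitz, balls of radius $h$ around $x$ have probability of order $h^q$, and the observed tail is at least of order $y^{-\theta}$. The second-order term of the response is $O(y^{-\beta})$ and is Lipschitz in the covariate with constant $O(y^{-\kappa})$, where $0\le\kappa\le\beta$. Over this class, the kernel Hill estimator of Rutikanga and Diop (2021), with deterministic intermediate tuning, cannot converge faster than $n^{-1/(2+q+\theta/\beta)}$. If the small ball lower bound holds around every point and the censoring hazard is Hölder in the covariate, we prove that the minimax rate is $n^{-1/(2+q+(\theta-\kappa q)_+/\beta)}$, with an exact logarithmic factor when $\kappa q=\theta$. For $\kappa=\beta$, the sum of $q$ and $\theta/\beta$ is thus replaced by their maximum. A multilevel estimator, tuned with the exponents of the class, attains this rate. We also find the worst-case rate when small balls are controlled only at $x$. It can be polynomially slower, so the small ball probability at $x$ does not determine the minimax rate.

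**Key words:** censored data; conditional extreme value index; functional data; minimax lower bound; mixed smoothness.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62C20; 62N02.

## 1. Introduction

Let $X$ be a covariate with law $\mu$ on a separable space $\mathbf E$ with semi-metric $d$. Thus $d$ is symmetric and satisfies the triangle inequality, but may vanish between distinct points. A positive response $Y$ and a positive censoring variable $C$ are independent given $X$. The data are $n$ independent copies $(X_i,\delta_i,Z_i)$ of $(X,\mathbf 1_{\{Y\le C\}},Y\wedge C)$. Write $\overline F$, $\overline G$ and $\overline H=\overline F\,\overline G$ for the conditional survival functions of $Y$, $C$ and $Z$. Both tails are heavy in the following sense.

**(A1)** For $y\ge1$ and $u\in\mathbf E$,
$$\overline F(y|u)=\overline F(1|u)\exp\Big\{-\int_1^y\Big(\frac1{\gamma_1(u)}-\varepsilon_1(t|u)\Big)\frac{dt}t\Big\},$$
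and $\overline G$ has the same form with $\gamma_2,\varepsilon_2$. Here $\gamma_j(u)>0$, and $\varepsilon_j(\cdot|u)$ is continuous and tends to zero.

Put $\alpha=1/\gamma_1$. For $s\ge0$, the conditional hazard rate of $\log Y$ is
$$\lambda(s|u)=\alpha(u)-\varepsilon_1(e^s|u).$$
We denote that of $T=\log Z$ by $\lambda_Z(s|u)$. Let $B(x,h)$ be the closed ball and $\varphi_x(h)=\mu(B(x,h))$.

Rutikanga and Diop (2021) proved the asymptotic normality of
$$\hat\gamma^{RD}(x)=\frac{\sum_iK(d(x,X_i)/h)\,(\log Z_i-\log y_n)_+}{\sum_iK(d(x,X_i)/h)\,\delta_i\mathbf 1_{\{Z_i>y_n\}}},\tag{1}$$
with a standard deviation of order $\{n\varphi_x(h)\overline H(y_n|x)\}^{-1/2}$. Two small probabilities are multiplied here, because (1) uses only observations that are both close to $x$ and extreme. We ask whether this product is unavoidable.

The answer depends on one of their assumptions: the second-order term $\varepsilon(y|\cdot)$ is Lipschitz with a constant that does not depend on $y$. In the Burr family that they simulate, this constant actually decays like a power $y^{-\kappa}$. For polynomial small ball probabilities, we show that the product is unavoidable when $\kappa=0$. When $\kappa>0$ and the censoring hazard is Hölder in the covariate, a power of $n$ can be gained. Matching lower bounds show how large this power is.

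### 1.1. Literature review

Without covariates, the best attainable rates for the tail index are due to Hall and Welsh (1984); see also Drees (1998) and Carpentier and Kim (2015). With tail exponent $\theta$ and second-order exponent $\beta$, the rate is $n^{-1/(2+\theta/\beta)}$. For a Lipschitz regression function in dimension $q$, the pointwise rate is $n^{-1/(2+q)}$ (Stone, 1980).

Local Hill-type estimators were studied by Gardes and Girard (2008, 2012), Goegebeur *et al.* (2014) and de Haan and Zhou (2021). The censoring correction of Beirlant *et al.* (2007) and Einmahl *et al.* (2008) was localized by Ndao *et al.* (2016) and Stupfler (2016), and extended to functional covariates by Rutikanga and Diop (2021). The pointwise accuracy of these local estimators is governed by the number of exceedances in one window. This remains so in the recent work of Li and Peng (2026), who describe the choice of threshold as the classical trade-off with $n$ replaced by the local sample size. Bladt and Henningsen (2026) use local Nelson–Aalen estimators far in the tail, in order to estimate a scedasis function. We know of no earlier work that turns the decay of the Lipschitz constant of $\varepsilon$ into a faster rate.

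Several of our tools are borrowed. The conditional Nelson–Aalen estimator goes back to Beran (1981). Telescoping over resolutions is the principle of sparse grids (Smolyak, 1963) and multilevel Monte Carlo (Giles, 2008), and the benefit of mixed smoothness is known in function estimation (Neumann, 2000). The obstacle here is that the covariate distribution among exceedances changes with the threshold. This is the frailty effect of Vaupel *et al.* (1979), which Yang (2025) discusses for tail index regression. Our second lower bound uses random signs on cells that are rarely sampled twice, an idea found in Robins and Ritov (1997) and Robins *et al.* (2009).

### 1.2. Construction of the estimator

Write $\alpha(x)$ as the hazard at a low level plus the successive changes of the hazard from one level to the next. The change at level $k$ does not involve $\alpha$, and its Lipschitz constant in the covariate is $O(e^{-\kappa k})$. It can therefore be estimated in a window that widens as the data become scarce.

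Fix $x$, let $T_i=\log Z_i$, and define
$$I_h(s)=\{i:\ d(x,X_i)\le h,\ T_i\ge s\},\qquad R_h(s)=|I_h(s)|,\qquad \pi_{h,s}f=\frac1{R_h(s)}\sum_{i\in I_h(s)}f(X_i),$$
with $0/0=0$. For a bounded function $f$ on $\mathbf E$ and an integer $k\ge0$, set
$$A_k(h,f)=\sum_{i:\ d(x,X_i)\le h,\ k<T_i\le k+1}\frac{\delta_i}{R_h(T_i)}-\int_k^{k+1}\pi_{h,s}f\,ds .$$
Given a top level $m$ and bandwidths $h_0,\dots,h_m\in(0,1]$, put
$$\tilde\alpha(x;f)=A_0(h_0,0)+\sum_{k=1}^m\{A_k(h_k,f)-A_{k-1}(h_k,f)\}.\tag{2}$$
Let $\hat\alpha(x;f)$ be the projection of (2) on an interval $[1/L,L]$ known to contain $\alpha(x)$. We estimate $\gamma_1(x)$ by $1/\hat\alpha(x;f)$. The function $f$ is a pilot estimate of $\alpha$. It corrects for the change in composition of the risk set between two consecutive levels.

Section 2 states the assumptions and results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix (Section 5).

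## 2. Assumptions and asymptotic results

Fix $\beta,\theta,q>0$, $\kappa\in[0,\beta]$, $\zeta\in[0,1]$, $L>\max(2,1/\theta)$ and $L'\ge1$. The next two conditions are required for all $u,v\in\mathbf E$, $y\ge1$ and $s\ge0$.

**(A2)** $\quad L^{-1}\le\alpha(u)\le L,\qquad|\varepsilon_1(y|u)|\le Ly^{-\beta},\qquad\overline H(y|u)\ge L^{-1}y^{-\theta}$.

**(A3)**
$$\begin{aligned}|\alpha(u)-\alpha(v)|&\le L\,d(u,v),\\ |\varepsilon_1(y|u)-\varepsilon_1(y|v)|&\le L\,y^{-\kappa}d(u,v),\\ |\lambda_Z(s|u)-\lambda_Z(s|v)|&\le L\,d(u,v)^\zeta .\end{aligned}$$

The last line is in effect a Hölder condition on the censoring hazard. For $\zeta=0$, its right-hand side is read as $L$. We use two conditions on the covariate.

**(A4)** $\quad h^q/L'\le\varphi_x(h)\le L'h^q$ for $0<h\le1$, at the target point $x$.

**(A5)** $\quad\varphi_u(h)\ge h^q/L'$ for $0<h\le1$ and every $u\in\mathbf E$.

Let $\mathcal P(\mu)$ be the class of models with covariate law $\mu$ that satisfy (A1)–(A3). With $\|W\|_2=(\mathbb EW^2)^{1/2}$, the minimax risk is
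$$\mathcal R_n(\mu,x)=\inf_{\hat\gamma}\sup_{P\in\mathcal P(\mu)}\|\hat\gamma-\gamma_1(x)\|_2,$$
where the infimum is over all estimators. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities for large $n$, with constants depending only on the parameters fixed above.

**Remark 1.** For $\kappa=0$ and $\zeta=1$, (A3) amounts to the Lipschitz conditions of Rutikanga and Diop (2021) on the index and on $\varepsilon$, imposed on $Y$ as well as on $Z$. Conditions on $Z$ alone would not suffice. If $Y$ and $C$ are Pareto with exponents $\alpha(u)$ and $\theta-\alpha(u)$, then $Z$ is independent of $X$, however irregular $\alpha$ is.

We begin with a finite-sample bound for (2).

**Proposition 1.** *Suppose (A1)–(A3) hold and $\varphi_x(h)>0$ for all $h>0$. Let $f$ be a bounded, possibly random, function independent of the sample. Put*
$$\nu_k=n\varphi_x(h_k)e^{-\theta k},\qquad V^2=\sum_{k=0}^m\frac1{\nu_k},\qquad\Delta_k=\inf_{z\in\mathbb R}\ \sup_{u\in B(x,h_k)}\|\alpha(u)-f(u)-z\|_2 .$$
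*Then, with $c_0$ depending only on $L,\theta,\kappa$,*
$$\|\hat\alpha(x;f)-\alpha(x)\|_2\le c_0\Big\{e^{-\beta m}+\sum_{k=0}^mh_ke^{-\kappa k}+V+\sum_{k=1}^m\big(h_k^\zeta+\nu_k^{-1/2}\big)\Delta_k\Big\}.\tag{3}$$

For a target accuracy $t\in(0,1/2]$ and a constant $c\in(0,e^{-\beta}]$, we use the tuning
$$m=\Big\lceil\frac{\log(1/t)}\beta\Big\rceil,\qquad h_k=\frac{c\,t\,e^{\omega k}}{\sum_{j=0}^me^{(\omega-\kappa)j}},\qquad\omega=\frac{\kappa+\theta/q}2 .\tag{4}$$
Define
$$r_n=\begin{cases}n^{-1/(2+q+(\theta-\kappa q)/\beta)}&\text{if }\kappa q<\theta,\\ \{(\log n)^{1+q}/n\}^{1/(2+q)}&\text{if }\kappa q=\theta,\\ n^{-1/(2+q)}&\text{if }\kappa q>\theta.\end{cases}$$

The pilot is obtained by recursion. Set $\hat\alpha_n\equiv1$ for $n<n_0$. For $n\ge n_0$, compute the function $f=\hat\alpha_{\lfloor n/2\rfloor}$ from the first $\lfloor n/2\rfloor$ observations. Then let $\hat\alpha_n=\hat\alpha(\cdot\,;f)$, computed from the remaining observations with $t=r_n$ in (4).

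**Theorem 1.**

*(i) Under (A4), $\mathcal R_n(\mu,x)\gtrsim r_n$. This holds even if the censoring law is a suitable known Pareto law.*

*(ii) Suppose (A5) holds and $\zeta>0$. For suitable $c$ and $n_0$, depending only on the fixed parameters,*
$$\sup_{u\in\mathbf E}\ \sup_{P\in\mathcal P(\mu)}\|1/\hat\alpha_n(u)-\gamma_1(u)\|_2\lesssim r_n .$$

*Hence $\mathcal R_n(\mu,x)\asymp r_n$ when (A4) and (A5) hold and $\zeta>0$.*

For $\kappa=0$, the rate is
$$r_n^\circ=n^{-1/(2+q+\theta/\beta)} .$$
For $\kappa=\beta$ and $q\ne\theta/\beta$, it is
$$r_n=\max\big\{n^{-1/(2+q)},\ n^{-1/(2+\theta/\beta)}\big\},$$
the slower of the Stone and Hall–Welsh rates. If $q<\theta/\beta$, conditioning on the covariate then costs nothing in rate. If $q>\theta/\beta$, neither the passage to the tail nor the censoring costs anything.

To interpret the critical dimension, suppose that $\theta=1/\gamma_1+1/\gamma_2$. Then $\theta/\beta=1/(p|\rho_1|)$, where $p=\gamma_2/(\gamma_1+\gamma_2)$ is the limiting proportion of uncensored observations and $\rho_1=-\beta\gamma_1$.

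The estimator (1) does not benefit from $\kappa>0$.

**Proposition 2.** *Suppose (A4) holds. Let $K$ vanish outside $[0,1]$ and lie between two positive constants on $[0,1]$. There are a fixed $P\in\mathcal P(\mu)$, with $\varepsilon_1$ free of the covariate, and a constant $c_K>0$ such that*
$$\liminf_{n\to\infty}P\big(|\hat\gamma^{RD}(x)-\gamma_1(x)|\ge c_Kr_n^\circ\big)\ge0.15$$
*for all deterministic $h\to0$ and $y_n\to\infty$ with $n\varphi_x(h)\overline H(y_n|x)\to\infty$.*

Pointwise results for functional data, including those on (1), usually involve the covariate law only through its behaviour on balls centred at $x$. We therefore determine what is possible without (A5). Put
$$\tilde r_n=n^{-1/(2+q/(1+\zeta)+\theta/\beta)} .$$

**Theorem 2.**

*(i) Under (A4), $\mathcal R_n(\mu,x)\lesssim r_n\vee\tilde r_n$. This rate is attained by $1/\hat\alpha(x;0)$ with the bandwidths (9) below.*

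*(ii) For every $q>0$, the law $\mu_*$ on $L^2[0,1]$ defined by (5) below satisfies $\varphi_0(h)=h^q$ for $0<h\le1$, and*
$$\mathcal R_n(\mu_*,0)\asymp r_n\vee\tilde r_n .$$

The rate in (i) is polynomially faster than $r_n^\circ$ whenever $\kappa>0$ and $\zeta>0$. It is polynomially slower than $r_n$ exactly when
$$\min(\kappa,\theta/q)>\beta\zeta/(1+\zeta).$$
In that range the regularity of the censoring enters the minimax exponent for $\mu_*$, although it does not enter $r_n$. For $\zeta=0$, the minimax rate for $\mu_*$ is $r_n^\circ$ whatever the value of $\kappa$.

## 3. Examples and applications

### 3.1. Burr models

Let $\overline F(y|u)=(1+y^{\tau(u)})^{-\alpha(u)/\tau(u)}$, where $\alpha$ and $\tau$ are Lipschitz and bounded away from zero and infinity. Then
$$\varepsilon_1(y|u)=\frac{\alpha(u)}{1+y^{\tau(u)}} .$$
Suppose that $C$ follows a model of the same type. Take $\beta=\inf\tau$, $\theta=\sup(1/\gamma_1+1/\gamma_2)$, $\zeta=1$, and $L$ large.

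If $\tau$ is constant, as in the simulations of Rutikanga and Diop (2021), then (A1)–(A3) hold with $\kappa=\beta$. If $\tau$ varies, they hold for every $\kappa<\beta$, because $|\partial_\tau(1+y^\tau)^{-1}|\le y^{-\beta}\log y$.

### 3.2. Two covariates with the same small ball probability

Let $\{e_{j,l}:j\ge0,\ 1\le l\le2^{j^2}\}$ be orthonormal in $L^2[0,1]$. Let $\varrho,U_0,U_1,\dots$ be independent, with $\mathbb P(\varrho\le h)=h^q$ on $[0,1]$ and $U_j$ uniform on $\{1,\dots,2^{j^2}\}$. Define the integer $J$ by $2^{-J-1}<\varrho\le2^{-J}$, and let $\mu_*$ be the law of
$$X=\frac{\sqrt3}2\,\varrho\sum_{i\ge0}2^{-i}e_{J+i,U_{J+i}} .\tag{5}$$
The space $\mathbf E$ consists of $0$ and all vectors of this form, with the $L^2$ distance. The norm of $X$ is $\varrho$, so $\varphi_0(h)=h^q$.

For integer $q$, let $\mu_0$ be uniform on the unit ball of a $q$-dimensional subspace, with $\mathbf E$ equal to that ball. This law also has $\varphi_0(h)=h^q$, and it satisfies (A5) with $L'=2^q$.

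**Table 1.** Rates at $x=0$ for $q=2$, $\theta/\beta=3$, $\kappa=\beta$ and $\zeta=1$.

| Quantity | Rate |
|---|---|
| Lower bound for (1), under $\mu_0$ or $\mu_*$ | $n^{-1/7}$ |
| Minimax risk under $\mu_*$ | $n^{-1/6}$ |
| Minimax risk under $\mu_0$ | $n^{-1/5}$ |

Under $\mu_*$, sampled curves away from the origin have no close neighbours. Small variations of $\alpha$ between them cannot be learned and act as an unobserved frailty. The censoring can select on this frailty and conceal a change of the hazard far in the tail.

## 4. Conclusion and further work

For Lipschitz indices and polynomial small ball probabilities, the number of exceedances near $x$ is not in general the limit on accuracy. Moderate observations near $x$ can be combined with extreme observations farther away, and Theorems 1 and 2 give the exact order of the gain.

Our estimators use the parameters of the class, and we have not studied their limit laws or their numerical performance. Data-driven tuning and smoothness of order higher than one also remain open. Covariates whose small ball probability at $x$ decays faster than every power are outside the scope of the theorems.

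## 5. Appendix

### 5.1. Preliminary

If $R$ is binomial with mean $\nu>0$, then
$$\mathbb P(R=0)\le e^{-\nu}\le\frac1\nu,\qquad\mathbb E\frac{\mathbf 1_{\{R>0\}}}R\le\mathbb E\frac2{R+1}\le\frac2\nu .\tag{6}$$
We apply this to $R_h(s)$. By (A2), for $0<s\le k+1$ its mean is at least $L^{-1}e^{-\theta}\nu_k(h)$, where $\nu_k(h)=n\varphi_x(h)e^{-\theta k}$.

We also use a standard fact on independent censoring (Andersen *et al.*, 1993, Chapters II and III). In the filtration generated by the covariates and the observations up to log-time $s$, the processes
$$M_i(s)=\delta_i\mathbf 1_{\{0<T_i\le s\}}-\int_0^s\mathbf 1_{\{T_i\ge t\}}\lambda(t|X_i)\,dt$$
are orthogonal square-integrable martingales. The integrals are their predictable variations.

The first lemma controls the change in composition of the risk set.

**Lemma 1.** *Suppose (A1)–(A3) hold. Let $k\ge1$, $s\in(k,k+1]$ and $h\in(0,1]$ with $\varphi_x(h)>0$. Let $g$ be a bounded random function independent of the sample. Then, with $c_1$ depending only on $L$ and $\theta$,*
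$$\big\|\mathbf 1_{\{R_h(s)>0\}}(\pi_{h,s}g-\pi_{h,s-1}g)\big\|_2\le c_1\big(h^\zeta+\nu_k(h)^{-1/2}\big)\sup_{u\in B(x,h)}\|g(u)\|_2 .$$

**Proof of Lemma 1.** Denote the supremum by $\Delta$. For $t\in\{s-1,s\}$, let $Q_t$ be the law of $X$ given $X\in B(x,h)$ and $T\ge t$. By Fubini's theorem, $\mathbb E\,Q_t(g^2)\le\Delta^2$.

Given $g$ and the set $I_h(t)$, the covariates indexed by this set are independent with law $Q_t$. Hence, by (6),
$$\mathbb E\big[\mathbf 1_{\{R_h(t)>0\}}(\pi_{h,t}g-Q_tg)^2\big]\le\Delta^2\,\mathbb E\frac{\mathbf 1_{\{R_h(t)>0\}}}{R_h(t)}\le\frac{2Le^\theta\Delta^2}{\nu_k(h)} .$$

Next, $dQ_s/dQ_{s-1}=w/Q_{s-1}w$, where $w(u)=\exp\{-\int_{s-1}^s\lambda_Z(t|u)\,dt\}$. By (A3), $w(u)/w(v)\le e^{2Lh^\zeta}$ for $u,v\in B(x,h)$. Therefore
$$|dQ_s/dQ_{s-1}-1|\le e^{2Lh^\zeta}-1\le e^{2L}h^\zeta ,$$
and the Cauchy–Schwarz inequality gives $\|Q_sg-Q_{s-1}g\|_2\le e^{2L}h^\zeta\Delta$. Since $R_h(s-1)\ge R_h(s)$, the triangle inequality completes the proof. ∎

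**Lemma 2.** *The tuning (4) satisfies*
$$e^{-\beta m}\le t,\qquad\sum_{k=0}^mh_ke^{-\kappa k}=ct,\qquad h_k\le ce^\beta e^{-\omega(m-k)}\le1 .$$
*If $t\ge r_n$, then also $\sum_{k=0}^me^{\theta k}/(nh_k^q)\lesssim c^{-q}t^2$.*

**Proof of Lemma 2.** The first two claims follow from (4). Keeping only the term $j=m$ in the denominator gives $h_m\le cte^{\kappa m}\le cte^{\beta m}\le ce^\beta$, which proves the third.

Put $z=\omega-\kappa$, so that $\theta-q\omega=qz=(\theta-\kappa q)/2$. Then
$$\sum_{k=0}^m\frac{e^{\theta k}}{nh_k^q}=\frac1{n(ct)^q}\Big(\sum_{j=0}^me^{zj}\Big)^q\sum_{k=0}^me^{qzk}.$$
The product of the last two factors is of order

- $e^{2qzm}\asymp t^{-(\theta-\kappa q)/\beta}$ if $z>0$;
- $(m+1)^{1+q}\lesssim(\log n)^{1+q}$ if $z=0$;
- $1$ if $z<0$.

In each case, $t\ge r_n$ and the definition of $r_n$ give the bound. ∎

The last lemma is Le Cam's testing bound (see Tsybakov, 2009, Chapter 2).

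**Lemma 3.** *Let $P_0\in\mathcal P(\mu)$, and let $(P_\xi)$ be a finite family in $\mathcal P(\mu)$ with a common value of $\alpha(x)$, at distance $D$ from its value under $P_0$. Suppose that the total variation distance between $P_0^{\otimes n}$ and the average of the $P_\xi^{\otimes n}$ is at most $1/2$. Then $\mathcal R_n(\mu,x)\ge D/(4L^2)$.*

**Proof of Lemma 3.** The two values of $\gamma_1(x)$ differ by at least $D/L^2$. The test that selects the value closer to $\hat\gamma$ has error probabilities summing to at least $1/2$. So under one of the models, $|\hat\gamma-\gamma_1(x)|\ge D/(2L^2)$ with probability at least $1/4$. ∎

In the constructions below, $Y,C\ge1$, so a model is specified by the hazards of $\log Y$ and $\log C$. Let $a$ be the midpoint of the interval $(1/L,\,L\wedge\theta)$. Let $P_0$ be the model with constant hazards $a$ and $\theta-a$; it belongs to $\mathcal P(\mu)$. Fix a continuously differentiable function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0\le\sigma'\le2$.

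### 5.2. Proof of main results

**Proof of Proposition 1.** Let $\Omega$ be the event that $R_{h_k}(k+1)>0$ for all $0\le k\le m$. By (6), $\mathbb P(\Omega^c)\le Le^\theta V^2$. Since $|\hat\alpha(x;f)-\alpha(x)|\le L$, the event $\Omega^c$ contributes $O(V)$ to (3). The projection does not increase the error, so it remains to bound $\tilde\alpha(x;f)-\alpha(x)$ on $\Omega$.

By the definition of $M_i$,
$$A_j(h,f)=\int_j^{j+1}\pi_{h,s}\{\lambda(s|\cdot)-f\}\,ds+\mathcal M_j(h),$$
where
$$\mathcal M_j(h)=\sum_{i:\,d(x,X_i)\le h}\int_j^{j+1}\frac{\mathbf 1_{\{R_h(s)>0\}}}{R_h(s)}\,dM_i(s).$$
Put $\bar\varepsilon_j=\int_j^{j+1}\varepsilon_1(e^s|x)\,ds$. On $\Omega$, for $j\in\{k-1,k\}$ with $j\ge0$, (A3) gives
$$\Big|\int_j^{j+1}\pi_{h_k,s}\,\varepsilon_1(e^s|\cdot)\,ds-\bar\varepsilon_j\Big|\le Le^\kappa h_ke^{-\kappa k}.$$
Also $|\pi_{h_0,s}\alpha-\alpha(x)|\le Lh_0$ for $0<s\le1$. The terms $\bar\varepsilon_j$ telescope in (2), so on $\Omega$
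$$\tilde\alpha(x;f)-\alpha(x)=-\bar\varepsilon_m+O\Big(\sum_{k=0}^mh_ke^{-\kappa k}\Big)+\sum_{k=0}^m\mathcal M_k(h_k)-\sum_{k=1}^m\mathcal M_{k-1}(h_k)+\sum_{k=1}^mD_k,\tag{7}$$
where
$$D_k=\int_k^{k+1}(\pi_{h_k,s}-\pi_{h_k,s-1})(\alpha-f)\,ds .$$

By (A2), $|\bar\varepsilon_m|\le Le^{-\beta m}$.

The integrands in $\mathcal M_j(h)$ are bounded and predictable, and $\lambda\le2L$. Hence, for $j\in\{k-1,k\}$,
$$\mathbb E\,\mathcal M_j(h_k)^2\le2L\int_j^{j+1}\mathbb E\frac{\mathbf 1_{\{R_{h_k}(s)>0\}}}{R_{h_k}(s)}\,ds\le\frac{4L^2e^\theta}{\nu_k}.$$
Within each of the two martingale sums in (7), the time intervals are disjoint, so the terms are orthogonal. Each sum therefore has norm $O(V)$.

Finally, on $\Omega$ the variable $D_k$ is unchanged when a constant is subtracted from $\alpha-f$. Lemma 1 and Minkowski's inequality give $\|D_k\mathbf 1_\Omega\|_2\le c_1(h_k^\zeta+\nu_k^{-1/2})\Delta_k$. Adding these bounds proves (3). ∎

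**Proof of Theorem 1(i).** Let $w=r_n$ if $\kappa q\ne\theta$, and $w=(n\log n)^{-1/(2+q)}$ otherwise. Put $\bar s=\beta^{-1}\log(1/w)$ and
$$S=\begin{cases}\{\bar s\}&\text{if }\kappa q<\theta,\\ \{j\kappa^{-1}\log2:\ j=0,1,\dots\}\cap[0,\bar s]&\text{if }\kappa q=\theta,\\ \{0\}&\text{if }\kappa q>\theta.\end{cases}$$
In all cases $w|S|\asymp r_n$. For $t\in S$, put $\ell_t=we^{\kappa t}$, which lies in $[w,1]$ because $\kappa\le\beta$. With $b(z)=\min\{1,(2-2z)_+\}$ and a small constant $c>0$, define
$$\psi(s,u)=cw\sum_{t\in S}\sigma(s-t)\,b\big(d(x,u)/\ell_t\big).$$
Let $P_1$ have $\lambda=a-\psi$ and the same censoring law as $P_0$.

*Step 1: $P_1$ belongs to the class.* We have $0\le\psi\le cw|S|\to0$. So, for large $n$, $\lambda\ge a/2$, $\alpha\in[1/L,L]$ and $\overline H(y|u)\ge y^{-\theta}$. Moreover,
$$\alpha(u)=a-cw\sum_{t\in S}b\big(d(x,u)/\ell_t\big),\qquad\varepsilon_1(e^s|u)=-cw\sum_{t\in S}\{1-\sigma(s-t)\}\,b\big(d(x,u)/\ell_t\big).$$
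Only terms with $t>s-1$ contribute to $\varepsilon_1$. Since $w\le e^{-\beta t}$ on $S$, and $S$ is a single point or a progression with fixed step,
$$|\varepsilon_1(e^s|u)|\le c\sum_{t\in S,\ t>s-1}e^{-\beta t}\lesssim c\,e^{-\beta s}.$$

The function $z\mapsto cw\,b(z/\ell_t)$ has slope $-2ce^{-\kappa t}$ on $(\ell_t/2,\ell_t)$ and is constant on either side. These intervals are disjoint for distinct $t\in S$. It follows that $\alpha$ and $\psi(s,\cdot)$ are $2c$-Lipschitz, and that $\varepsilon_1(e^s|\cdot)$ is $2ce^{\kappa}e^{-\kappa s}$-Lipschitz. Finally, $\lambda_Z=\theta-\psi$, and for $c\le L/2$ and large $n$,
$$|\psi(s,u)-\psi(s,v)|\le L\min\{d(u,v),1\}\le L\,d(u,v)^\zeta .$$
Thus $P_1\in\mathcal P(\mu)$ for small $c$ and large $n$.

*Step 2: the divergence.* The log-likelihood ratio of $P_0$ to $P_1$ for one observation is
$$\delta\log\frac a{a-\psi(T,X)}-\int_0^T\psi(s,X)\,ds .$$
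Using $\log(1+z)\le z$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_0,P_1)=\iint e^{-\theta s}\Big\{a\log\frac a{a-\psi}-\psi\Big\}\,ds\,d\mu\le\frac2a\iint e^{-\theta s}\psi^2\,ds\,d\mu .$$
Expanding the square and applying (A4),
$$\mathrm{KL}(P_0,P_1)\lesssim c^2w^{2+q}\sum_{t,t'\in S}e^{-\theta(t\vee t')+\kappa q(t\wedge t')}.\tag{8}$$
The double sum equals $w^{(\theta-\kappa q)/\beta}$ if $\kappa q<\theta$, and $1$ if $\kappa q>\theta$. If $\kappa q=\theta$, it equals $\sum_{t,t'}e^{-\theta|t-t'|}\lesssim|S|\lesssim\log n$. In every case the right-hand side of (8) is $O(c^2/n)$.

For small $c$, Pinsker's inequality shows that Lemma 3 applies, with $D=cw|S|\asymp r_n$. ∎

**Proof of Theorem 1(ii).** Let
$$\mathcal E_n=\sup_{P\in\mathcal P(\mu)}\ \sup_{u\in\mathbf E}\|\hat\alpha_n(u)-\alpha(u)\|_2\le L .$$
Apply Proposition 1, at an arbitrary point, to the last $\lceil n/2\rceil$ observations. The pilot is independent of them, and $\Delta_k\le\mathcal E_{\lfloor n/2\rfloor}$. By (A5) and Lemma 2,
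$$V\lesssim c^{-q/2}r_n,\qquad\sum_{k=1}^mh_k^\zeta\le\frac{(ce^\beta)^\zeta}{1-e^{-\omega\zeta}},\qquad\sum_{k=1}^m\nu_k^{-1/2}\le\sqrt m\,V .$$

Since $\zeta>0$, we can fix $c$ so small that $c_0\sum_kh_k^\zeta\le1/8$. Since $r_n\sqrt{\log n}\to0$, we can then fix $n_0\ge4$ such that, for $n\ge n_0$,
$$r_n\le1/2,\qquad c_0\sqrt m\,V\le1/8,\qquad r_{\lfloor n/2\rfloor}\le2r_n .$$
For such $n$, (3) gives $\mathcal E_n\le c_2r_n+\frac14\mathcal E_{\lfloor n/2\rfloor}$ with a constant $c_2$. Hence
$$\frac{\mathcal E_n}{r_n}\le c_2+\frac12\,\frac{\mathcal E_{\lfloor n/2\rfloor}}{r_{\lfloor n/2\rfloor}} .$$
By induction, $\mathcal E_n/r_n\le\max\{2c_2,\ \max_{2\le j<n_0}L/r_j\}$ for all $n\ge2$. The result follows because $z\mapsto1/z$ is $L^2$-Lipschitz on $[1/L,L]$. ∎

**Proof of Proposition 2.** In this proof, constants may depend on $K$. Choose $c>0$ with $a+2c<L\wedge\theta$, and let
$$\lambda(s|u)=a+c\{d(x,u)\wedge1\}+ce^{-\beta s},\qquad\lambda_Z\equiv\theta .$$
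This model belongs to $\mathcal P(\mu)$, with $\varepsilon_1(y|u)=-cy^{-\beta}$. The variable $T$ is exponential with rate $\theta$ and independent of $X$. The probability $P(\delta=1|X,T)=\lambda(T|X)/\theta$ is bounded away from $0$ and $1$.

Put $s=\log y_n$, $K_i=K(d(x,X_i)/h)$ and $N=n\varphi_x(h)y_n^{-\theta}$, so that $N\to\infty$. Then
$$\frac1{\hat\gamma^{RD}(x)}-a=\frac{\sum_iW_i}{U},$$
where
$$W_i=K_i\{\delta_i\mathbf 1_{\{T_i>s\}}-a(T_i-s)_+\},\qquad U=\sum_iK_i(T_i-s)_+ .$$
We have $\mathbb EU\asymp N$ and $\operatorname{Var}U\lesssim N$, so $U/\mathbb EU\to1$ in probability.

By (A4), at least half the mass of $B(x,h)$ lies outside $B(x,(2L'^2)^{-1/q}h)$. Hence
$$n\mathbb EW_1=n\,\mathbb E\Big[K_1\int_s^\infty\{\lambda(t|X_1)-a\}e^{-\theta t}\,dt\Big]\gtrsim N(h+y_n^{-\beta}).$$
Furthermore, $n\operatorname{Var}W_1\ge n\,\mathbb E\operatorname{Var}(W_1|X_1,T_1)\gtrsim N$ and $n\mathbb E|W_1|^3\lesssim N$. By Lyapunov's theorem, $\sum_iW_i$ exceeds its mean by one standard deviation with probability tending to $\mathbb P(\mathcal N(0,1)>1)>0.15$. If this happens and $U\le2\mathbb EU$, then
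$$1/\hat\gamma^{RD}(x)-a\gtrsim v,\qquad v=\max(h,\,y_n^{-\beta},\,N^{-1/2}).$$
Finally, $v^{-2}\le N\le L'nv^{q+\theta/\beta}$, so $v\gtrsim r_n^\circ$. Since $\gamma_1(x)=1/a$, the claim follows. ∎

**Proof of Theorem 2(i).** Take $t=r_n\vee\tilde r_n$ and $c=e^{-\beta}$ in (4), and use the bandwidths
$$h_k^*=\min\big\{h_k,\ t^{1/(1+\zeta)}e^{-\theta(m-k)/(2q)}\big\}.\tag{9}$$
By Lemma 2, the first two terms of (3) are $O(t)$. By (A4), Lemma 2 and $t\ge\tilde r_n$,
$$V^2\lesssim t^2+\frac{t^{-q/(1+\zeta)}}n\sum_{k=0}^me^{\theta(m+k)/2}\lesssim t^2+\frac{t^{-q/(1+\zeta)-\theta/\beta}}n\lesssim t^2 .$$
For $f=0$, the choice $z=\alpha(x)$ gives $\Delta_k\le Lh_k^*$. By (9), the last term of (3) is then at most a constant times
$$\sum_k(h_k^*)^{1+\zeta}+V\sum_kh_k^*\lesssim t .$$
Taking reciprocals on $[1/L,L]$ completes the proof. ∎

**Proof of Theorem 2(ii).** The law $\mu_*$ satisfies (A4) at $x=0$. In view of Theorems 1(i) and 2(i), it remains to prove that $\mathcal R_n(\mu_*,0)\gtrsim\tilde r_n$.

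*Step 1: separated cells.* Let $j$ be the smallest integer such that $\ell=2^{-j}$ satisfies $\ell^{1+\zeta}\le\tilde r_n$. Then $\ell^{1+\zeta}\asymp\tilde r_n$ and $j\asymp\log n$.

For each $u\in\mathbf E$, there is at most one $l$ with $\langle u,e_{j,l}\rangle\ne0$. Call it the label $l(u)$, and put $l(u)=0$ if there is none. In (5), the label is nonzero exactly when $J\le j$, and the corresponding coefficient is then
$$\tfrac{\sqrt3}2\,\varrho\,2^{J-j}>\tfrac{\sqrt3}4\,\ell>\ell/3 .$$
So points with different labels are at distance at least $\ell/3$. The label $0$ has probability at most $\ell^q$, and every other label has probability at most $2^{-j^2}$.

*Step 2: the alternatives.* For a small constant $c\in(0,1/2]$, put
$$\eta=c\ell,\qquad\tau=c\ell^\zeta,\qquad\bar s=\frac{1+\zeta}\beta\log\frac1\ell,\qquad\sigma_*(s)=\sigma(s-\bar s).$$
Let $\xi_0=0$ and $\xi_l\in\{-1,1\}$ for $1\le l\le2^{j^2}$. Define $P_\xi$ by
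$$\lambda(s|u)=a+\eta\,\xi_{l(u)}-\eta\tau\,\sigma_*(s),\qquad\overline H(e^s|u)=e^{-\theta s}\{1+\tau\,\xi_{l(u)}\sigma_*(s)\}.\tag{10}$$
We check (A1)–(A3) for small $c$.

Differentiating gives $|\lambda_Z-\theta|\le4\tau$. The censoring hazard $\lambda_Z-\lambda$ is thus at least $\theta-a-6c>0$, and $\lambda\ge a-2c>0$. Both hazards are continuous in $s$ and constant for $s\ge\bar s+1$. So (10) defines a model satisfying (A1), with
$$\alpha(u)=a+\eta\,\xi_{l(u)}-\eta\tau,\qquad\varepsilon_1(e^s|u)=-\eta\tau\{1-\sigma_*(s)\}.$$
Since $\eta\tau=c^2e^{-\beta\bar s}$, we have $|\varepsilon_1(e^s|u)|\le c^2e^\beta e^{-\beta s}$. Also $|\alpha-a|\le2c$ and $\overline H(y|u)\ge y^{-\theta}/2$. This gives (A2).

The function $\varepsilon_1$ does not depend on $u$, while $\alpha$ and $\lambda_Z$ depend on $u$ only through its label. If $l(u)\ne l(v)$, Step 1 gives
$$|\alpha(u)-\alpha(v)|\le2\eta\le6c\,d(u,v),\qquad|\lambda_Z(s|u)-\lambda_Z(s|v)|\le8\tau\le24c\,d(u,v)^\zeta .$$
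This gives (A3). Thus every $P_\xi$ belongs to $\mathcal P(\mu_*)$ and has $\alpha(0)=a-\eta\tau$.

*Step 3: exact cancellation.* Given $X=u$, the law of $(T,\delta)$ is determined linearly by the survival function $\overline H(e^s|u)$ and the density $\lambda(s|u)\overline H(e^s|u)$ of uncensored observations. Suppose that $l(u)\ne0$, and average over the sign $\xi_{l(u)}$. The survival function averages to $e^{-\theta s}$. The density averages to
$$\frac{e^{-\theta s}}2\sum_{z=\pm1}\{a-\eta\tau\sigma_*(s)+\eta z\}\{1+\tau z\,\sigma_*(s)\}=ae^{-\theta s}.$$
These are exactly their values under $P_0$.

Let $P_*$ be the law under which $X\sim\mu_*$, $T$ is exponential with rate $\theta$ and independent of $X$, and
$$P_*(\delta=1|X,T)=\{a-\eta\tau\,\sigma_*(T)\mathbf 1_{\{l(X)=0\}}\}/\theta .$$
Its conditional laws agree with those of $P_0$ on nonzero labels, and with those of every $P_\xi$ on the label $0$.

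Let $\overline P$ be the uniform average of the $P_\xi^{\otimes n}$. The covariates have law $\mu_*^{\otimes n}$ under both $\overline P$ and $P_*^{\otimes n}$. If no two covariates share a nonzero label, the signs attached to the observations are independent. The conditional laws of the data given the covariates then coincide. Therefore
$$\mathrm{TV}(\overline P,P_*^{\otimes n})\le n^2\,2^{-j^2}\longrightarrow0 .$$

*Step 4: conclusion.* The laws $P_*$ and $P_0$ differ only in the Bernoulli law of $\delta$ given $(X,T)$. Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$\mathrm{KL}(P_*,P_0)\le\frac{\eta^2\tau^2\,\ell^q\,e^{-\theta\bar s}}{a(\theta-a)}=\frac{c^4\,(\ell^{1+\zeta})^{2+q/(1+\zeta)+\theta/\beta}}{a(\theta-a)}\le\frac{c^4}{a(\theta-a)\,n}.$$
For small $c$ and large $n$, Pinsker's inequality and Step 3 give $\mathrm{TV}(\overline P,P_0^{\otimes n})\le1/2$. Lemma 3 applies with $D=\eta\tau=c^2\ell^{1+\zeta}\asymp\tilde r_n$, which proves the theorem. ∎
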